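# The Price of Thresholding a ρ-value Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures based on ρ-values use a working model of the alternatives to rank the hypotheses, and then choose a threshold using only the null distribution. They rely on the order of the local false discovery rates (Lfdr) and discard their values. We ask how much power this must cost, for independent hypotheses with arbitrary side information and known non-null probabilities. Let $r$ be the expected number of discoveries of the oracle that controls the marginal false discovery rate. With a correct ranking, the ρ-BH procedure with side information always keeps half of this oracle's expected true discoveries, and one half is sharp even as $r\to\infty$. We give a new threshold that controls the false discovery rate (FDR) in finite samples for every ranking. It fails to make all of the oracle's discoveries with probability at most $(1+o(1))\sqrt{\log r/r}$, and no FDR-controlling procedure improves this rate or its constant. We then compare with the most powerful FDR-controlling rule. Among $m$ hypotheses with $s$ expected non-nulls, where $s\to\infty$ and $s=O(m/\log m)$, the minimax loss of true discoveries has order $\min(s^{2/3},m^{1/2})$.

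## 1 Introduction

In genomic and imaging studies, covariates and earlier experiments often indicate which hypotheses are more promising than others. They rarely give accurate posterior probabilities. An analyst may therefore have a good ordering of thousands of hypotheses and still not know where to cut the list.

The ρ-value framework of Qin, Gang and Xia (2023) is designed for this situation. Hypotheses are ranked by weighted likelihood ratios computed from a working alternative. The ρ-BH procedure cuts the list in the manner of Benjamini and Hochberg (1995), using the pooled null distribution of these ratios. Without side information it controls the FDR for any working alternative. With side information, the authors give asymptotic control of the marginal FDR (mFDR) under regularity conditions, and state asymptotic optimality when the working model is correct. Their separation of ranking from thresholding raises a question. *Suppose the ranking is exactly right. How much power must be lost because the Lfdr values are unknown, and does ρ-BH lose more than that?*

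There are two natural benchmarks. The best rule under an mFDR constraint applies a fixed threshold to the Lfdr (Sun and Cai, 2007; Cai et al., 2019). In a fixed regular model the BH threshold converges to it (Genovese and Wasserman, 2002), although BH behaves differently at critical levels (Chi, 2007). The best rule under an FDR constraint uses a data-dependent threshold (Heller and Rosset, 2021). Nie and Wu (2023) show that, in a fixed model without side information, it is asymptotically matched by a mixture of two fixed thresholds. They also give a data-driven procedure with asymptotic guarantees.

The closest finite-sample work we know is Roquain and van de Wiel (2009), whose multi-weighted step-up procedure has the same form as ρ-BH with side information. Their power bound has additive errors that depend on how sharply the mean rejection curve crosses the diagonal. They also show that the uncorrected procedure can exceed its FDR level, and restore control by shrinking the thresholds; see also Döhler et al. (2018). For independent p-values that are valid only on average over the nulls, Barber and Samworth (2025) bound the FDR of BH by $1.93\alpha$ and show that it can reach $7\alpha/6$. These results do not determine the unavoidable loss against either oracle.

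This article answers the question with no smoothness or crossing conditions. First, ρ-BH with side information keeps at least half of the power of the mFDR oracle, and can lose the other half. The example shows that Theorem 6 of Qin et al. (2023) needs a further assumption. Second, a randomized threshold achieves both finite-sample FDR control and uniform asymptotic optimality. Its probability of missing any oracle discovery is minimax, including the leading constant. Third, we find the minimax rate of loss against the FDR oracle. The rate changes when the expected number of non-nulls passes $m^{3/4}$.

Section 2 formulates the problem and presents the procedures and their guarantees. Section 3 discusses their scope. All proofs are in the appendices.

## 2 Methodology

We first put the ρ-values on a common scale and define the two oracles. Section 2.2 treats ρ-BH. Sections 2.3 and 2.4 each give a procedure and a matching lower bound.

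### 2.1 Problem formulation

Fix $\alpha\in(0,1)$. The side information is treated as fixed and absorbed into the index $i$. The pairs $(X_i,\theta_i)$, $i=1,\dots,m$, are independent, with
$$
\theta_i\sim\mathrm{Ber}(\pi_i),\qquad X_i\mid\theta_i\sim(1-\theta_i)f_{0i}+\theta_if_{1i}.
$$
The $i$th null hypothesis is $\theta_i=0$. As in Algorithm 3 of Qin et al. (2023), the probabilities $\pi_i\in(0,1)$ and the null densities $f_{0i}$ are known. The densities $f_{1i}$ are unknown. Put $s=\sum_i\pi_i$.

Rules may be randomized. The FDR of a rule is its expected proportion of false discoveries, with $0/0=0$. Its mFDR is the expected number of false discoveries divided by the expected number of discoveries. Its ETP is the expected number of true discoveries.

Given predetermined densities $g_i$ and weights $w_i>0$, the weighted ρ-values are
$$
q_i=\frac{f_{0i}(X_i)}{w_i\,g_i(X_i)}\in[0,\infty].
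$$

**Definition 1.** The ranking is *correct* if there is one nondecreasing function $\ell$ such that $\mathrm{Lfdr}_i:=P(\theta_i=0\mid X_i)=\ell(q_i)$ almost surely for every $i$.

The ideal choice $g_i=f_{1i}$, $w_i=\pi_i/(1-\pi_i)$ gives $\ell(q)=q/(1+q)$. In general $\ell$ is unknown.

The function $\Lambda(t)=\sum_iP(\theta_i=0,q_i\le t)$ is known. With independent uniform variables $\xi_i$ to break ties, define
$$
Y_i=\frac{(1-\xi_i)\Lambda(q_i-)+\xi_i\Lambda(q_i)}{\alpha}\in[0,M],\qquad M=\frac{m-s}{\alpha}.
$$
Let $N(u)$, $V(u)$ and $S(u)$ count all hypotheses, the nulls and the non-nulls with $Y_i\le u$. Write $\mu(u)=EN(u)$ and $\bar S(u)=ES(u)$.

We use the following elementary fact. If $h\ge0$ is nondecreasing and $h(u)=o(u)$ at infinity, then $t=\sup\{u\ge0:u\le h(u)\}$ satisfies $h(t)=t$. In particular,
$$
r=\max\{u\ge0:\mu(u)\ge u\}
$$
satisfies $\mu(r)=r$. The *mFDR oracle* $\delta^*$ rejects $\{i:Y_i\le r\}$, and so makes $r$ discoveries on average. For any rule $\delta$, let
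$$
\mathrm{Miss}(\delta)=P(\text{some hypothesis rejected by }\delta^*\text{ is not rejected by }\delta).
$$

A *threshold rule* rejects either nothing or $\{i:Y_i\le T\}$, where $T\in[0,M]$ may depend on all the data. The power of the *FDR oracle*, denoted by $\mathrm{OPT}$, is the supremum of ETP over threshold rules with $\mathrm{FDR}\le\alpha$ under the true model. Rejecting everything with probability $\alpha$ shows that $\alpha s\le\mathrm{OPT}\le s$.

**Lemma 1.**

(a) $EV(u)=\alpha\min(u,M)$.

(b) If the ranking is correct, then $\mathrm{Lfdr}_i=L(Y_i)$ almost surely for a nondecreasing function $L$, and $\mu$ is concave on $[0,\infty)$.

(c) If the ranking is correct, then $\delta^*$ maximizes ETP among all rules with $\mathrm{mFDR}\le\alpha$, and $\mathrm{OPT}$ is the supremum of ETP among all rules with $\mathrm{FDR}\le\alpha$.

Part (c) restates the optimality results of Sun and Cai (2007) and Heller and Rosset (2021) in this setting. By (a), for any ranking $\delta^*$ is the most powerful fixed threshold with $\mathrm{mFDR}\le\alpha$.

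Our lower bounds already hold without side information. In the *monotone model*, $\pi_i\equiv\pi$, the nulls are uniform on $(0,1)$, $w_i\equiv1$, and $g_i\equiv g$ is positive and strictly decreasing. The common alternative $f_1$ is an unknown nonincreasing density. Here the ranking is correct and $Y_i=MX_i$.

### 2.2 The ρ-BH procedure with side information

The ρ-BH procedure $\delta_\rho$ rejects $\{i:Y_i\le K\}$, where
$$
K=\max\{k\in\{0,\dots,m\}:N(k)\ge k\}.
$$
When the null distributions of the $q_i$ are continuous, this is exactly Algorithm 3 of Qin et al. (2023).

**Theorem 1.** If the ranking is correct, then
$$
\mathrm{Miss}(\delta_\rho)\le\tfrac12,\qquad \mathrm{ETP}(\delta_\rho)\ge\tfrac12\,\mathrm{ETP}(\delta^*).
$$
For every $\alpha$, both constants are attained in the limit along a sequence of models with $g_i=f_{1i}$, $w_i=\pi_i/(1-\pi_i)$, continuously distributed $q_i$, and $\sum_iP(\mathrm{Lfdr}_i\le\alpha)\to\infty$.

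**Remark 1.** The last condition is Assumption (A8) of Qin et al. (2023), under which their Theorem 6 asserts a power ratio of at least $1+o(1)$. That proof inverts the mFDR curve. The curve is strictly increasing for each $m$, but it can flatten as $m$ grows. In our example a small group of hypotheses then decides, with nearly even odds, whether ρ-BH reports almost all of the oracle's list or almost none of it.

### 2.3 Matching the mFDR oracle

The loss in Theorem 1 occurs because a shortfall of order $\sqrt r$ in the count can move $K$ by order $r$. Algorithm 1 tolerates such a shortfall, and pays for it by occasionally reporting nothing. Put $\Delta(u)=\sqrt{u\log(1+u)}$.

**Algorithm 1** (the padded ρ-BH procedure).

*Input:* $Y_1,\dots,Y_m$.

1. Draw $\zeta$ and $U$ independently from the uniform distribution on $(0,1)$.
2. For $z=0$ and $z=2$, compute
$$
T_z=\max\{u\ge0:\ u\le N(u)+\Delta(u)+\zeta\sqrt u+z\}.\tag{1}
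$$

*Output:* the set $\{i:Y_i\le T_0\}$ if $U\le N(T_0)/T_2$, and the empty set otherwise.

**Theorem 2.** For every model and every ranking, correct or not, Algorithm 1 has $\mathrm{FDR}\le\alpha$. If $r>0$, it also satisfies
$$
\mathrm{Miss}\le\eta(r),\qquad \mathrm{ETP}\ge\{1-\eta(r)\}\,\mathrm{ETP}(\delta^*),\qquad\text{where }\ \eta(r)=\frac{\sqrt{\log(1+r)}+6}{\sqrt r}.
$$
Along any sequence of models with $r\to\infty$, its mFDR is at most $\alpha+o(1)$.

With a correct ranking, Algorithm 1 is therefore valid and asymptotically optimal in the sense of Qin et al. (2023) as soon as $r\to\infty$.

**Remark 2.** The padding $\Delta$ makes $T_0\ge r$ likely. Dividing by $T_2$, rather than $T_0$, allows for the unequal null distributions of the $Y_i$. The variable $\zeta$ keeps $T_2/T_0$ close to one on average. Paying for extra rejections by randomization is an idea found in Fithian and Lei (2022) and Xu and Ramdas (2023). The FDR proof uses the replace-one argument of stability theory (Bousquet and Elisseeff, 2002).

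The leading term of $\eta$ cannot be improved by any procedure, whether or not it is a threshold rule.

**Theorem 3.** Fix $\pi\in(0,1-\alpha)$, and let $r_0\to\infty$ with $r_0/m\to0$. Every sequence of rules with $\mathrm{FDR}\le\alpha$ throughout the monotone model satisfies
$$
\sup_{f_1:\ r\ge r_0}\mathrm{Miss}\ \ge\ (1-o(1))\sqrt{\frac{\log r_0}{r_0}}.
$$

Since $\eta$ is decreasing, Theorems 2 and 3 determine this minimax probability up to a factor $1+o(1)$.

### 2.4 Matching the FDR oracle

The FDR oracle can be much more powerful than $\delta^*$, because it can mix long and short lists. Following the two-threshold description of Nie and Wu (2023), we choose such a mixture from the data. Assume $s\ge3$, and put
$$
\psi=\min(s^{2/3},m^{1/2}),\qquad b=\min(s^{4/3}/\alpha,\,M),\qquad \gamma=300\sqrt{\frac{\log s}{s}}.
$$
For $0\le u\le M$, let $a(u)=\max\{\alpha u,\sqrt{s(1+\alpha u)}\}$. We estimate the number of true discoveries and the false discovery proportion by
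$$
\hat S(u)=N(u)-\alpha u,\qquad \hat F(u)=\frac{\alpha u}{N(u)\vee a(u)}.
$$

**Algorithm 2** (the mixed-threshold procedure).

*Input:* $Y_1,\dots,Y_m$, $s$ and $\alpha$.

1. If $\alpha\le2\gamma$, reject nothing and stop.
2. Let $\mathcal U=\{u\in[0,b]\cup\{M\}:N(u)\ge a(u)\}$.
3. Among measures $\nu$ on $\mathcal U$ with total mass at most one and $\int\hat F\,d\nu\le\alpha-2\gamma$, choose $\hat\nu$ to maximize $\int\hat S\,d\nu$.

*Output:* the set $\{i:Y_i\le T\}$ with $T$ drawn from $\hat\nu$, and the empty set with the remaining probability.

Lowering a threshold to the largest $Y_i$ not exceeding it cannot worsen either estimate. Step 3 is thus a finite linear program, and it has a solution with at most two atoms.

**Theorem 4.** For every model with $s\ge3$ and every ranking, Algorithm 2 has $\mathrm{FDR}\le\alpha$ and
$$
\mathrm{OPT}-\mathrm{ETP}\le21\,\psi+\frac{1200}{\alpha}\sqrt{s\log s}.
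$$

**Theorem 5.** Let $s=m\pi\to\infty$ and $\pi\to0$. For all large $m$, every rule with $\mathrm{FDR}\le\alpha$ throughout the monotone model satisfies
$$
\sup_{f_1}\,(\mathrm{OPT}-\mathrm{ETP})\ge\frac{\alpha^2}{50}\,\psi .
$$

For fixed $\alpha$, the minimax loss therefore has order $\min(s^{2/3},m^{1/2})$ whenever $s\to\infty$ and $s=O(m/\log m)$. Moreover, Algorithm 2 has $\mathrm{ETP}/\mathrm{OPT}\to1$ uniformly over all models as $s\to\infty$.

**Remark 3.** The exponent $2/3$ has a simple explanation. A list containing $v\gg s$ nulls and nearly all the non-nulls can be reported with probability about $\alpha(1+s/v)$. It gains at most about $\alpha s^2/v$ over the list of all hypotheses. The number of non-nulls it leaves out, however, can be estimated only to within $\sqrt v$. The two quantities balance at $v\asymp s^{4/3}$, and $v$ cannot exceed $m$.

## 3 Discussions

A correct ranking suffices, to first order and uniformly over models, to match either oracle with finite-sample FDR control. The BH threshold does not achieve this. Theorems 3 and 5 give the price that remains for every procedure.

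The results assume independence and known $\pi_i$. If $g_i$ and $w_i$ are learned from independent data, they apply conditionally on those data. The FDR bound of Theorem 2 uses only $EV(u)\le\alpha u$, so it survives replacing the $\pi_i$ in $\Lambda$ by fixed lower bounds. With the lower bound zero, it holds for every fixed configuration of true nulls. We do not treat the additional cost of estimating the $\pi_i$.

These are worst-case results, and we report no numerical experiments. The constants in Algorithm 2 are too large for practical use; its purpose is to establish the rate. Two gaps remain. Theorem 3 concerns the miss probability, and does not show that the ETP bound of Theorem 2 is sharp. For $s\gg m/\log m$, we have not determined whether the logarithm in Theorem 4 is needed.

## Appendix A: Proofs of Main Theorems

### A.1 Proof of Theorem 1

We use two published facts. A sum of independent Bernoulli variables with integer mean $n$ has median $n$ (Jogdeo and Samuels, 1968). Hence it is at least $n$ with probability at least $1/2$ whenever its mean is at least $n$. Also, two bounded coordinatewise nonincreasing functions of independent real variables have nonnegative covariance (Harris, 1960).

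*The bounds.* Let $n=\lfloor r\rfloor$ and $A=\{N(n)\ge n\}$. Concavity of $\mu$, with $\mu(0)\ge0$ and $\mu(r)=r$, gives $\mu(n)\ge n$. Thus $P(A)\ge1/2$.

Maximality of $K$ gives $N(K+1)\le K\le N(K)$, so $\delta_\rho$ rejects every $i$ with $Y_i\le K+1$. On $A$ we have $K+1\ge n+1>r$, so $\delta_\rho$ makes every oracle discovery. This proves the first bound. By Lemma 1(b) and Harris's inequality,
$$
\mathrm{ETP}(\delta_\rho)\ge E\Big[\mathbb I_A\sum_i\{1-L(Y_i)\}\mathbb I(Y_i\le r)\Big]\ge P(A)\,\mathrm{ETP}(\delta^*).
$$

*Sharpness.* Now let $n$ be a large integer, $r=n+n^2$ and $m=r+n$. Let $2n$ of the $X_i$ be uniform on $[0,n]\cup[r,m]$. Let the other $n^2$ be uniform on the respective intervals $[n+j-1,n+j]$, $j=1,\dots,n^2$. The marginal densities sum to one on $[0,m]$.

Set $P(\theta_i=0\mid X_i=x)=\lambda(x)$, where
$$
\lambda(x)=\alpha\Big(1+\frac{2x-r}{r^2}\Big)\quad\text{for }x\le r,
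$$
and where $\lambda$ is strictly increasing on $(r,m]$ with values in $[(1+\alpha)/2,1)$. For large $n$, $\lambda$ is strictly increasing on all of $[0,m]$. This joint law determines $\pi_i$, $f_{0i}$ and $f_{1i}$. With the ideal $g_i$ and $w_i$, the variable $q_i=\lambda(X_i)/\{1-\lambda(X_i)\}$ has no atoms. Also $\sum_iP(\mathrm{Lfdr}_i\le\alpha)=r/2$.

We have $Y_i=y(X_i)$, where $y(x)=\alpha^{-1}\int_0^x\lambda$. For $x\le r$,
$$
y(x)=x-x(r-x)/r^2\in[x-\tfrac14,\,x].
$$
Hence $\mu(r)=r$. With $\kappa=2\alpha/(1+\alpha)<1$, we also have $\mu(r+t)\le r+\kappa t$ for $t>0$. So $r$ is indeed the oracle threshold, and $\mathrm{ETP}(\delta^*)=(1-\alpha)r$.

Let $B\sim\mathrm{Bin}(2n,1/2)$ count the $X_i$ in $[0,n]$. Put $z=n^{1/4}$ and $Z_j=N(r+j)-N(r)$. For integers $k$ and $j$,
$$
N(k)\le B+k-n+1\quad(n\le k\le r),\qquad N(r+j)=B+n^2+Z_j\quad(j\ge1).
$$
Each $Z_j$ is binomial with mean at most $\kappa j$, so
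$$
P(Z_j\ge j+z)\le\kappa^{j+z}E\kappa^{-Z_j}\le\kappa^z(\kappa e^{1-\kappa})^j.
$$
The sum of these bounds over $j\ge1$ tends to zero. Also $P(B<n-2z)\to1/2$. With probability at least $1/2-o(1)$, therefore,
$$
N(k)<k-z\quad\text{for every integer }k\ge n.\tag{2}
$$

On this event $K<n$, while the oracle makes at least $n^2$ discoveries. Thus $\mathrm{Miss}(\delta_\rho)\to1/2$. Every posterior non-null probability is at most $1-\alpha+\alpha/r$, so
$$
\mathrm{ETP}(\delta_\rho)\le n+m(1-\alpha+\alpha/r)P(K\ge n)\le\{\tfrac12+o(1)\}(1-\alpha)r.\qquad\square
$$

Appending at most $z$ further hypotheses cannot decrease any existing $Y_i$, so (2) still forces $K<n$. Concatenating these examples with rapidly growing $n$ therefore gives a single infinite sequence of hypotheses on which the optimality claim in Remark 1 fails.

### A.2 Proof of Theorem 2

Equality holds in (1) at $u=T_z$. In particular $N(T_0)\le T_0\le T_2$, so $N(T_0)/T_2$ is a probability.

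*FDR.* Averaging over $U$ gives
$$
\mathrm{FDR}=E\frac{V(T_0)}{T_2}=\sum_iE\frac{\mathbb I(\theta_i=0,\,Y_i\le T_0)}{T_2}.
$$
Define $T_1\ge1$ by (1) with $z=1$. Let $T_1^{(i)}$ be its value when $Y_i$ is replaced by an independent copy. The replacement changes each $N(u)$ by at most one, so
$$
T_0\le T_1^{(i)}\le T_2.
$$
Moreover, $T_1^{(i)}$ is independent of $(Y_i,\theta_i)$ and has the law of $T_1$. With $v_i(u)=P(\theta_i=0,Y_i\le u)$, Lemma 1(a) now gives
$$
\mathrm{FDR}\le\sum_iE\frac{\mathbb I(\theta_i=0,\,Y_i\le T_1^{(i)})}{T_1^{(i)}}=E\frac{\sum_iv_i(T_1)}{T_1}\le\alpha .
$$

*Power.* We may assume $\eta(r)<1$. Let $A=\{N(r)\ge r-\Delta(r)\}$. The Chernoff bound gives
$$
P(A^c)\le e^{-\Delta(r)^2/(2r)}\le r^{-1/2}.
$$
Fix data in $A$, and write $T_z(\zeta)$ for the threshold (1) at any $\zeta\ge0$. Then $T_0(\zeta)\ge r$. Since $\Delta(u)/u$ is decreasing,
$$
1-\frac{N(T_0)}{T_2}\le\Big(1-\frac{N(T_0)}{T_0}\Big)+\Big(1-\frac{T_0}{T_2}\Big)\le\frac{\Delta(r)}r+\frac{\zeta}{\sqrt r}+\log\frac{T_2}{T_0}.\tag{3}
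$$

If $T_2(\zeta)\ge u>0$, then $2\le(2/\sqrt u)\sqrt{T_2(\zeta)}$, and so $T_0(\zeta+2/\sqrt u)\ge u$. Since $T_0(\cdot)$ is nondecreasing, the set $\{\zeta:T_0(\zeta)<u\le T_2(\zeta)\}$ has Lebesgue measure at most $2/\sqrt u$. Hence
$$
E_\zeta\log\frac{T_2}{T_0}=\int_r^\infty P_\zeta(T_0<u\le T_2)\frac{du}u\le\frac4{\sqrt r}.
$$
By (3), given any data in $A$, all oracle discoveries are made with probability at least $1-\Delta(r)/r-5/\sqrt r$. Adding $P(A^c)$ proves the bound on Miss.

Independence gives $P(A\mid\theta_i=1,Y_i\le r)\ge P(A)$. Thus $E\{S(r)\mathbb I_A\}\ge P(A)\,\mathrm{ETP}(\delta^*)$, and the ETP bound follows.

*mFDR.* Fix $\epsilon>0$, and let $W=\sup_{u\ge0}\{V(u)-(\alpha+\epsilon)u\}$. Then
$$
0\le W\le\alpha+\epsilon+\sum_{j\ge1}\{V(j)-(\alpha+\epsilon)j\}_+ .
$$
Each $V(j)$ is a sum of independent Bernoulli variables with mean at most $\alpha j$. By the Chernoff bound, $EW$ is at most a constant depending only on $\alpha$ and $\epsilon$.

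Equation (1) also gives $T_0\le(1+\epsilon)N(T_0)+C_\epsilon$. If $R$ is the number of discoveries, the expected number of false ones is therefore at most $(\alpha+\epsilon)(1+\epsilon)ER+C_{\alpha,\epsilon}$. Finally, $ER\ge\{1-\eta(r)\}(1-\alpha)r\to\infty$. Divide by $ER$ and let $\epsilon\downarrow0$. $\square$

### A.3 Proof of Theorem 3

Fix $c\in(0,1)$ and put $h=c\sqrt{\log r_0/r_0}$. For $x\in\{0,h\}$, let $P_x$ be the model in which $\mu$ has slope $1+x$ on $[0,r_0]$ and slope
$$
\kappa_x=\frac{m-(1+x)r_0}{M-r_0}\ \longrightarrow\ \frac{\alpha}{1-\pi}\in(\alpha,1)
$$
on $(r_0,M]$. The alternative density of $Y_i$ is $(\mu'-\alpha)/s$, so both are monotone models for large $m$. Their oracle thresholds are $r_0$ and
$$
r_1=r_0+\frac{hr_0}{1-\kappa_h}.
$$

Let $\mathcal R$ be the rejection set of the given rule, and let $p_0$ and $p_h$ be its miss probabilities. It suffices to show that $p_h\le\sqrt{\log r_0/r_0}$ implies $p_0\ge(1-o(1))h$, and then to let $c\uparrow1$.

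Let $A$ be the event $\mathcal R\supseteq\{i:Y_i\le r_1\}$, so that $P_h(A^c)=p_h$. The log-likelihood ratio is
$$
\log\frac{dP_0}{dP_h}=-N(r_0)\log(1+h)-\{m-N(r_0)\}\log\Big(1-\frac{hr_0}{m-r_0}\Big).
$$
Under $P_0$ its mean is $\{1+o(1)\}h^2r_0/2$ and its variance is $O(h^2r_0)$. It therefore equals $\{c^2/2+o_P(1)\}\log r_0$. Since $c^2/2<(1+c^2)/4<1/2$,
$$
P_0(A^c)\le r_0^{(1+c^2)/4}\,p_h+o(1)\to0.
$$

Under $P_0$, the Lfdr is $\alpha$ on $[0,r_0]$ and $\alpha/\kappa_0$ elsewhere. The posterior expected false discovery proportion of any nonempty set is thus at least $\alpha$. On $A\cap\{N(r_1)>0\}$, that of $\mathcal R$ is at least
$$
\alpha+\alpha\,\frac{1-\kappa_0}{\kappa_0}\cdot\frac{N(r_1)-N(r_0)}{N(r_1)}=\alpha+\alpha h\{1+o_P(1)\}.
$$
Here we used that the binomial count $N(r_1)-N(r_0)$ has mean $\kappa_0hr_0/(1-\kappa_h)\to\infty$, and that $N(r_1)/r_0\to1$ in probability.

Finally, $P_0(\mathcal R=\emptyset)\le p_0+P_0\{N(r_0)=0\}\le p_0+e^{-r_0}$. FDR control under $P_0$ yields
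$$
\alpha\ge\alpha(1-p_0-e^{-r_0})+\alpha h\{1-o(1)\}.
$$
Hence $p_0\ge(1-o(1))h$. $\square$

### A.4 Proof of Theorem 4

We first state two lemmas, which are proved in Appendix B.

**Lemma 2.** Let $H$ be any of $N$, $V$ and $S$, and let $\bar H=EH$. For every $c>0$,
$$
E\sup_{u:\bar H(u)\le c}\{H(u)-\bar H(u)\}^2\le16c,\qquad E\sup_u\Big\{\frac{H(u)-\bar H(u)}{\bar H(u)\vee c}\Big\}^2\le\frac{64}c .
$$

On $[0,M]$, define
$$
F(u)=\frac{V(u)}{N(u)\vee a(u)},\qquad \bar F(u)=\frac{\alpha u}{\mu(u)\vee a(u)},\qquad \mathcal E=\sup_u\max(|F-\bar F|,\,|\hat F-\bar F|).
$$
The functions $F$, $\bar F$ and $\hat F$ take values in $[0,1]$.

**Lemma 3.** If $s\ge3$, then $E\mathcal E\le\gamma$.

If $\alpha\le2\gamma$, the theorem follows from $\mathrm{OPT}\le s\le2\gamma s/\alpha$. Assume from now on that $\alpha>2\gamma$.

*FDR.* On $\mathcal U$, the function $F$ equals the false discovery proportion. Hence
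$$
\mathrm{FDR}=E\int F\,d\hat\nu\le\alpha-2\gamma+2E\mathcal E\le\alpha .
$$

*Power.* Let $D=\sup_{u\le b}|N(u)-\mu(u)|$. We have $\mu(b)\le\min(2s^{4/3},m)$ and $\sqrt s\le\psi$, so Lemma 2 gives
$$
ED\le6\psi,\qquad E\sup_u|S(u)-\bar S(u)|\le4\psi.\tag{4}
$$
Note that $M\in\mathcal U$ and $\hat S(M)=\bar S(M)=s$. Thus $|\hat S-\bar S|\le D$ on $[0,b]\cup\{M\}$.

Take any threshold rule $\delta$ with $\mathrm{FDR}\le\alpha$. Let $\nu$ be the unconditional law of its threshold, a deterministic measure of mass at most one. Since $F$ never exceeds the false discovery proportion, Lemma 3 and (4) give
$$
\int\bar F\,d\nu\le\alpha+\gamma,\qquad\int\bar S\,d\nu\ge\mathrm{ETP}(\delta)-4\psi.\tag{5}
$$
Given the data, turn $\nu$ into a measure $\nu'$ on $\mathcal U$ as follows.

1. Mass at $u\in\mathcal U$ is left in place.

2. Mass at $u\le b$ with $N(u)<a(u)$ is multiplied by $\hat F(u)$ and moved to $M$. Here $s\hat F(u)\ge\hat S(u)-\sqrt s$. This is clear if $\hat S(u)\le0$. Otherwise $\alpha u<N(u)<a(u)$, so $a(u)^2=s(1+\alpha u)$ and
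$$
s\hat F(u)=a(u)-s/a(u)\ge N(u)-\sqrt s.
$$

3. Mass at $u\in(b,M)$ is multiplied by $\bar F(u)$ and moved to $M$. This case occurs only if $s^{4/3}<m$, so that $\psi=s^{2/3}$. Since $\mu(u)\vee a(u)\le\alpha u+s$ and $\alpha u>s^{4/3}$,
$$
s\bar F(u)\ge s-s^{2/3}\ge\bar S(u)-\psi.
$$

In each case, a unit of mass at $u$ contributes at most $\bar F(u)+\mathcal E$ to $\int\hat F\,d\nu'$. It contributes at least $\bar S(u)-D-\psi$ to $\int\hat S\,d\nu'$. By (5), the measure $t\nu'$ is feasible in Step 3 for
$$
t=\frac{\alpha-2\gamma}{\alpha+\gamma+\mathcal E}\ge1-\frac{3\gamma+\mathcal E}\alpha .
$$
Since $\int\bar S\,d\nu\le s$, optimality of $\hat\nu$ gives
$$
\int\hat S\,d\hat\nu\ge\int\bar S\,d\nu-D-\psi-\frac{s(3\gamma+\mathcal E)}\alpha .
$$

The ETP of Algorithm 2 is $E\int S\,d\hat\nu$, which is at least $E\int\hat S\,d\hat\nu-ED-4\psi$. By (4) and (5), it is at least $\mathrm{ETP}(\delta)-21\psi-4\gamma s/\alpha$. Take the supremum over $\delta$. $\square$

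### A.5 Proof of Theorem 5

*Two models.* Let $n=m-s$ and $v=\min(s^{4/3},n/2)$. Then $s/v\to0$, $\sqrt v=o(s)$ and $s^2/v\ge\sqrt v$. Split $(0,1)$ into two cells at $v/n$, so that the first cell contains $v$ nulls on average.

For $t\in[s/2,s]$, let $f_1$ be constant on each cell and give mass $t/s$ to the first. This density is nonincreasing. The posterior non-null probabilities in the two cells are
$$
h_1=\frac t{v+t}\ \ge\ h_2=\frac{s-t}{m-v-t}.
$$

Put $e(t)=t(1+t/v)$ and $e_*=s(1+s/n)$. Rejecting the first cell with probability $\alpha(1+t/v)$ has $\mathrm{FDR}\le\alpha$ and ETP equal to $\alpha e(t)$. Rejecting everything with probability $\alpha m/n$ has FDR equal to $\alpha$ and ETP equal to $\alpha e_*$. Both probabilities are eventually below one, so
$$
\mathrm{OPT}\ge\alpha\lambda,\qquad\text{where }\ \lambda=\max\{e(t),e_*\}=s\{1+o(1)\}.
$$

Let $t_0$ solve $e(t_0)=e_*$. We have $e(s)-e_*\in[s^2/(2v),\,s^2/v]$, and eventually $1\le e'\le2$ on $[0,s]$. Hence $\sqrt v/4\le s-t_0=o(s)$. Take
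$$
d=\alpha\sqrt v/4,\qquad t_\pm=t_0\pm d\in[s/2,s],
$$
and call the resulting models $P_+$ and $P_-$.

The laws of the data differ only through the probability $(v+t_\pm)/m$ of the first cell. This probability lies between $v/m$ and $1/2+o(1)$. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence gives a total of at most $\{8+o(1)\}d^2/v$. By Pinsker's inequality,
$$
\mathrm{TV}(P_+,P_-)\le\alpha/2+o(1).\tag{6}
$$

*The loss of an arbitrary rule.* Let the cells contain $N_1$ and $N_2$ observations, of which the rule rejects $k_1$ and $k_2$. Put $k=k_1+k_2$, $G=k_1h_1+k_2h_2$ and $A=\{k\ge1\}$. Then
$$
\mathrm{ETP}=E(G\,\mathbb I_A),\qquad\mathrm{FDR}=E\{(1-G/k)\mathbb I_A\}\le\alpha .
$$
Consequently,
$$
\mathrm{ETP}-\mathrm{OPT}\le E(\phi\,\mathbb I_A),\qquad\text{where }\ \phi=G-\lambda(1-G/k).\tag{7}
$$

Since $G/k=h_2+(h_1-h_2)k_1/(k_1+k_2)$, the function $\phi$ is nondecreasing in $k_1$ and convex in $k_2$. This remains true at $k=0$ if $G/k$ is set to $h_1$ there. Let $y=k_2/N_2$, with $0/0=0$, and let $G_*=N_1h_1+N_2h_2$. Then $\phi\le(1-y)\phi_1+y\phi_2$, where
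$$
\phi_1=N_1h_1-\lambda(1-h_1),\qquad\phi_2=G_*-\lambda(1-G_*/m).
$$
Their means are
$$
E\phi_1=\frac v{v+t}\{e(t)-\lambda\},\qquad E\phi_2=\frac nm(e_*-\lambda).
$$
The standard deviations of $\phi_1$, $\phi_2$ and $G_*$ are $O(h_1\sqrt{v+t})=O(s/\sqrt v)=o(\sqrt v)$.

Under $P_+$ we have $E\phi_1=0$ and $E\phi_2\le-d/2$. Under $P_-$ we have $E\phi_2=0$ and $E\phi_1\le-d/2$. Let $\mathcal L_\pm$ denote $\mathrm{OPT}-\mathrm{ETP}$ in the two models. By (7) and then (6),
$$
\begin{aligned}
\mathcal L_++\mathcal L_-&\ge\frac d2\Big[E_+(y\,\mathbb I_A)+E_-\{(1-y)\mathbb I_A\}\Big]-o(\sqrt v)\\
&\ge\frac d2\Big\{P_+(A)-\frac\alpha2\Big\}-o(\sqrt v).
\end{aligned}
$$

If $\mathcal L_+>\sqrt v$, we are done. Otherwise,
$$
\alpha s-o(s)\le E_+(G_*\mathbb I_A)\le sP_+(A)+o(s),
$$
so $P_+(A)\ge\alpha-o(1)$. It follows that $\max(\mathcal L_+,\mathcal L_-)\ge\{\alpha^2/32-o(1)\}\sqrt v$. Since $\sqrt v\ge\{2^{-1/2}-o(1)\}\psi$ and $32\sqrt2<50$, the theorem follows. $\square$

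## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

Part (a) is the randomized probability integral transform for the distribution $\Lambda/(m-s)$.

For (b), let $Q(y)=\inf\{t:\Lambda(t)\ge\alpha y\}$ for $0<y\le M$. The measure $d\Lambda$ has density $\ell$ with respect to the sum of the laws of the $q_i$. On $\{\ell>0\}$ these laws are absolutely continuous with respect to $d\Lambda$, so there $Y_i>0$ and $q_i=Q(Y_i)$ almost surely. The set $\{\ell=0\}$ is an initial interval of $\Lambda$-measure zero, and there $Y_i=0$. We may therefore take $L(0)=0$ and $L=\ell\circ Q$ on $(0,M]$.

By (a), $L\,d\mu=\alpha\,dy$ on $(0,M]$. Monotonicity then forces $L>0$ on that interval, where $\mu$ has the nonincreasing density $\alpha/L$. As $\mu$ is constant beyond $M$, it is concave.

For (c), if $M\le m$ then $r=m$, and $\delta^*$ rejects everything with $\mathrm{mFDR}\le\alpha$. Otherwise $r<M$, and $\delta^*$ has $\alpha r$ expected false discoveries among $r$. By the Neyman–Pearson lemma, a rule with $\alpha u$ expected false discoveries has ETP at most $\bar S(u)$. It thus makes at most $\mu(u)$ expected discoveries. If its mFDR is at most $\alpha$, then $u\le\mu(u)$. Hence $u\le r$, and its ETP is at most $\bar S(r)$.

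Finally, replace the $k$ rejections of any rule by the $k$ smallest $Y_i$. By (b), this neither raises the posterior expected false discovery proportion nor lowers the posterior expected number of true discoveries. Almost surely, ties occur only at zero, where $L=0$. If $1\le k<N(0)$, we can reject all $N(0)$ tied hypotheses at no cost. The result is a threshold rule that is at least as good. $\square$

### B.2 Proof of Lemma 2

Write $H(u)=\sum_i\mathbb I(Z_i\le u)$, where $Z_i$ is $Y_i$ if hypothesis $i$ is of the type counted by $H$, and $\infty$ otherwise. The $Z_i$ are independent. The set $I=\{u:\bar H(u)\le c\}$ is an initial interval, and the number $J$ of $Z_i$ in $I$ has mean at most $c$.

Let $\sigma_i$ be independent random signs. Symmetrization (van der Vaart and Wellner, 1996, Section 2.3) gives
$$
E\sup_I(H-\bar H)^2\le4E\sup_{u\in I}\Big\{\sum_i\sigma_i\mathbb I(Z_i\le u)\Big\}^2 .
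$$
Given the $Z_i$, the sums on the right are partial sums of a simple random walk with $J$ steps. Doob's inequality bounds their expected maximal square by $4J$. This proves the first claim.

Apply it at the levels $2^jc$, $j\ge1$. The second expectation is then at most
$$
\sum_{j\ge1}\frac{16\cdot2^jc}{(2^{j-1}c)^2}=\frac{64}c.\qquad\square
$$

### B.3 Proof of Lemma 3

Let $\tilde N=N\vee a$ and $\tilde\mu=\mu\vee a$, so that $|\tilde N-\tilde\mu|\le|N-\mu|$. With suprema over $[0,M]$, put
$$
W_1=\sup\frac{|N-\mu|}{\mu\vee\sqrt s},\qquad W_2=\sup\frac{|N-\mu|}{\mu\vee s},\qquad W_3=\sup\frac{|V-\alpha u|}{a}.
$$

Suppose $W_1\le1/2$. Since $a\ge\sqrt s$, we have $\tilde N\ge\tilde\mu/2$. The identity
$$
\frac x{\tilde N}-\bar F=\frac{x-\alpha u}{\tilde N}+\bar F\,\frac{\tilde\mu-\tilde N}{\tilde N}
$$
applies with $x=V$ and with $x=\alpha u$. Also $\bar F/\tilde\mu=\alpha u/\tilde\mu^2\le1/(\mu\vee s)$, because $\tilde\mu\ge\alpha u$ and $\tilde\mu^2\ge s\alpha u$. Hence $\mathcal E\le2W_2+2W_3$.

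If instead $W_1>1/2$, then $\mathcal E\le1\le4W_1^2$. In all cases,
$$
\mathcal E\le4W_1^2+2W_2+2W_3 .
$$

Lemma 2 gives $EW_1^2\le64/\sqrt s$ and $EW_2\le8/\sqrt s$. By the same lemma, the range $\alpha u\ge s$ contributes at most $64/s$ to $EW_3^2$. The remaining range is covered by at most $\lceil\log_2(1+s)\rceil\le3\log s$ blocks of the form $2^{j-1}\le1+\alpha u<2^j$. Each block contributes at most $16\cdot2^j/(s2^{j-1})=32/s$. Thus $EW_3^2\le160\log s/s$, and
$$
E\mathcal E\le\big(256+16+2\sqrt{160}\big)\sqrt{\frac{\log s}s}\le\gamma.\qquad\square
$$

## References

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B*, 57(1):289–300.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526.

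Cai, T. T., Sun, W., and Wang, W. (2019). Covariate-assisted ranking and screening for large-scale two-sample inference. *J. R. Statist. Soc. B*, 81(2):187–234.

Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. *Ann. Statist.*, 35(4):1409–1431.

Döhler, S., Durand, G., and Roquain, E. (2018). New FDR bounds for discrete and heterogeneous tests. *Electron. J. Stat.*, 12(1):1867–1900.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 50(6):3091–3118.

Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Statist. Soc. B*, 64(3):499–517.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20.

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Statist. Soc. B*, 83(1):133–155.

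Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 39(4):1191–1195.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Qin, S., Gang, B., and Xia, Y. (2023). A unified multiple testing framework based on ρ-values. arXiv:2310.17845.

Roquain, E. and van de Wiel, M. A. (2009). Optimal weighting for false discovery rate control. *Electron. J. Stat.*, 3:678–711.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Am. Statist. Assoc.*, 102(479):901–912.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.
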